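\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{cl}{Claim}
\newtheorem{result}{Result}

\newcommand{\opt}{\mathcal{O}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\best}{\operatorname{top}}

\begin{document}

\title{Random Serial Dictatorship Is Nearly Optimal for\\ Universally Truthful Assignment of Bundles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much social welfare a truthful mechanism without money can guarantee when agents want bundles of items. There are $n$ agents with monotone values in $[0,1]$, and each needs at most $d$ items. If the maximum welfare is $\nu$, Random Serial Dictatorship obtains $\Omega(\max\{\nu/n,\ \nu^2/(dn)\})$. We prove that no universally truthful mechanism does substantially better. For every $k\le n$, given at least $kd$ items, every such mechanism has an instance with $\nu=\Theta(k)$ on which it exceeds this bound by a factor of at most $2^{O(\sqrt{\log 2d})}\log(2n/k)$. No Pareto optimality, nonbossiness, neutrality or bound on computation is assumed. It follows that for monotone unit-range preferences over $m$ items, the best universally truthful approximation ratio is $\min\{n,m,(nm)^{1/3}\}$, up to a factor $n^{o(1)}$. For the larger class of mechanisms that are truthful in the sense of stochastic dominance, we show that a loss of $d^{1/2-o(1)}$ is unavoidable when there are enough agents and items, even if the maximum welfare is almost $n$.
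\end{abstract}

\section{Introduction}

We consider the allocation of indivisible items to $n$ agents with private preferences, without payments. When each agent needs one item, the standard solution is \emph{Random Serial Dictatorship} (RSD), in which the agents choose one after another in a random order. Adamczyk, Sankowski and Zhang~\cite{ASZ} showed that its welfare is essentially the best possible. For values in $[0,1]$ and maximum welfare $\nu(\opt)$, RSD obtains at least $\frac1e\nu(\opt)^2/n$, and no truthful mechanism guarantees more than $\nu(\opt)^2/n$. As in that paper, \emph{truthful} means that lying does not help for any outcome of the mechanism's coins. This is also called universal truthfulness.

In many applications an agent needs several items that fit together, such as a schedule of courses or of shifts. Here RSD looks much worse, because one dictator can ruin the plans of many other agents for a negligible gain of her own. This is a main reason why course allocation has turned to mechanisms that are not exactly truthful~\cite{Budish,BC}. The usual justification is a family of theorems saying that truthful mechanisms are dictatorships. These theorems need further axioms, such as nonbossiness together with Pareto optimality or neutrality. They say nothing about a mechanism that discards items, learns artificial prices from some of the agents, or uses one agent's report to protect her from another. Could such a mechanism have much higher welfare than RSD?

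We show that in the worst case it cannot. Call preferences \emph{$d$-demand} if no agent benefits from more than $d$ items. The analysis of RSD extends easily to this case and loses a factor of $d$. Our main result is that every truthful mechanism loses almost the same factor.

\begin{result}
For $d$-demand preferences with values in $[0,1]$, RSD has expected welfare $\Omega(\max\{\nu(\opt)/n,\ \nu(\opt)^2/(dn)\})$. For every $k\le n$, if there are at least $kd$ items, every truthful mechanism has an instance with $\nu(\opt)=\Theta(k)$ on which its expected welfare is at most
\[
2^{O(\sqrt{\log 2d})}\cdot\log\frac{2n}{k}\cdot\max\Big\{\frac kn,\ \frac{k^2}{dn}\Big\}.
\]
\end{result}

For example, suppose that $d\le n$ and the maximum welfare is of order $n$. Then RSD obtains order $n/d$, and no truthful mechanism guarantees more than $n/d^{1-o(1)}$.

The hard instances use so few items that they also settle the case of unrestricted bundles. Preferences are \emph{unit-range} if every agent has value $1$ for the set of all items. In one-sided matching the best unit-range ratio is $\Theta(\sqrt n)$~\cite{ASZ,FFZ}.

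\begin{result}
For monotone unit-range preferences over $m$ items, the best approximation ratio of a truthful mechanism is $\min\{n,m,(nm)^{1/3}\}$, up to a factor $2^{O(\sqrt{\log n})}$. The upper bound is attained by a mixture of two random serial dictatorships.
\end{result}

The proof has two ingredients. The first is a system of bundles of size $r^{1+o(1)}$ in which $r$ agents can be served together only if they agree on one of $r^{\Theta(r)}$ outcomes. This turns allocation into voting, except that the mechanism may leave out any voters it likes. The second ingredient is a theorem of Gibbard--Satterthwaite type which shows that leaving voters out does not help: two voters can almost never both be given a wide choice.

Finally, we weaken the notion of truthfulness. A mechanism is \emph{SD-truthful} if the lottery obtained by telling the truth stochastically dominates every lottery obtained by lying. This is the usual notion in random assignment. It covers all mechanisms that are truthful in expectation and use only the agents' rankings of bundles.

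\begin{result}
Fix $\varepsilon>0$ and let $r\ge2$ divide $n$. For some $d=r^{2+o(1)}$, given at least $nd$ items, every SD-truthful mechanism has a $d$-demand instance with $\nu(\opt)\ge(1-\varepsilon)n$ on which its expected welfare is at most $(1+\varepsilon)n/r$.
\end{result}

Truthfulness cannot be weakened much further. The cardinal mechanism of Cole, Gkatzelis and Goel~\cite{CGG} is truthful in expectation, and we observe that it obtains $\frac1e\nu(\opt)^2/n$ for every $d$. So with bundles there is a polynomial gap between cardinal and ordinal mechanisms that are truthful in expectation. In one-sided matching there is no such gap~\cite{FFZ}.

\subsection{Related work}

The closest work is~\cite{ASZ}, whose welfare bounds correspond to $d=1$. We reuse its step-by-step analysis of RSD and its idea of hiding the agents with high values among agents with low values. Filos-Ratsikas, Frederiksen and Zhang~\cite{FFZ} determined the unit-range ratio for matchings.

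Dictatorship theorems for bundles were proved by P\'apai~\cite{Papai} and Hatfield~\cite{Hatfield} under nonbossiness and Pareto optimality. Amanatidis et al.~\cite{ABCM} characterized truthful mechanisms for two additive agents when all items must be allocated. Babaioff and Manaker Morag~\cite{BM} showed that, for strict preferences, deterministic truthful, nonbossy and neutral mechanisms are serial dictatorships with quotas. They raise the problem of proving impossibility results without the last two axioms. Our bounds do this for welfare. Fotakis, Krysta and Ventre~\cite{FKV} study bundles without money in a model where reports can be partly verified.

Our voting lemma is related to the theorem of Gibbard~\cite{Gibbard} and Satterthwaite~\cite{Satt}, and it uses menus as in~\cite{BP}. Quantitative versions of that theorem, such as~\cite{MR}, concern rules that are truthful on almost all profiles. We need a statement about rules that are defined only on a small product set of profiles.

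Nisan~\cite{Nisan} used random partitions to force agents to agree on an outcome. For $r$ agents and $r^r$ outcomes, random partitions need bundles of size $r^{2+o(1)}$. Reducing this size is a question about the product dimension of a disjoint union of cliques. Alon and Alweiss~\cite{AA} studied it with the method of Gargano, K\"orner and Vaccaro~\cite{GKV}. The best earlier bound we know of in our range is $r^{2-\Omega(1/\log\log r)}$, due to Saxena, Velusamy and Weinberg~\cite{SVW}. The method of~\cite{GKV} looks at the first and the last position where two words differ. We use the extreme differences in many directions, which we take from a sphere as in Behrend's construction~\cite{Behrend}.

\section{Preliminaries}

\paragraph{The model}
There is a set $A$ of $n$ agents and a set $I$ of $m$ items. Agent $a$ has a monotone valuation $v_a:2^I\to[0,1]$ with $v_a(\emptyset)=0$. It is \emph{$d$-demand} if every bundle has a subset of at most $d$ items with the same value. It is \emph{unit-range} if $v_a(I)=1$. An allocation $X=(X_a)_{a\in A}$ consists of disjoint bundles, and its social welfare is $\nu(X)=\sum_a v_a(X_a)$. We write $\opt$ for an allocation of maximum welfare. Items may remain unallocated, which only strengthens the hardness results. The symbol $\log$ denotes the logarithm to base $2$.

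A mechanism $\M$ maps reported valuations to an allocation. A deterministic mechanism is truthful if
\[
v_a(\M_a(v_a,v_{-a}))\ \ge\ v_a(\M_a(v'_a,v_{-a}))
\]
for all $a$, $v_a$, $v'_a$ and $v_{-a}$. A randomized mechanism is \emph{truthful} if it is a distribution over deterministic truthful mechanisms. It is \emph{SD-truthful} if the left side stochastically dominates the right side, and \emph{truthful in expectation} if the inequality holds for the expectations. Each of these three properties implies the next. A mechanism is \emph{symmetric} if agents with equal reports receive the same lottery. None of the hardness results assumes symmetry.

\paragraph{RSD with a quota}
The mechanism $\mathrm{RSD}_d$ orders the agents uniformly at random. Each agent in turn takes her favorite bundle of at most $d$ remaining items, with ties broken by a fixed order of the bundles. An agent's report does not affect the items available to her, so $\mathrm{RSD}_d$ is truthful. It is clearly symmetric.

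\section{Bundle preferences and RSD}

\begin{thm}\label{thm:rsd}
Let $X$ be an allocation whose bundles have at most $d$ items each. The expected welfare of $\mathrm{RSD}_d$ is at least
\[
\max\Big\{\frac{\nu(X)}{n},\ \frac{\nu(X)^2}{2(d+1)n}\Big\}.
\]
In particular, for $d$-demand preferences this holds with $\nu(X)=\nu(\opt)$.
\end{thm}

\begin{proof}
We follow~\cite{ASZ}. Call agent $a$ alive if she has not yet chosen and all of $X_a$ is still available. In one step at most $d+1$ agents stop being alive. So after $t$ steps the values $v_a(X_a)$ of the alive agents sum to at least $\nu(X)-(d+1)t$. Each alive agent is next with probability at least $1/n$, and she then obtains at least $v_a(X_a)$. The expected welfare is therefore at least
\[
\frac1n\sum_{t=0}^{n-1}\max\{0,\ \nu(X)-(d+1)t\}.
\]
The term $t=0$ gives the first bound. The sum is at least the corresponding integral over $[0,n]$, which gives the second.
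\end{proof}

\begin{cor}\label{cor:upper}
Let $\rho=\min\{n,m,(nm)^{1/3}\}$. For unit-range preferences there is a truthful and symmetric mechanism with expected welfare at least $\nu(\opt)/(48\rho)$.
\end{cor}

\begin{proof}
Run $\mathrm{RSD}_m$ or $\mathrm{RSD}_d$ with probability $1/2$ each, where $d=\lfloor 2m/\rho\rfloor$. The first has welfare at least $1$, which suffices if $\nu(\opt)\le\rho$.

Suppose that $\nu(\opt)>\rho$. Since $\nu(\opt)\le\min\{n,m\}$, we have $\rho^3=nm$. Fewer than $\rho/2$ bundles of $\opt$ have more than $d$ items, so deleting them leaves welfare at least $\nu(\opt)/2$. As $d+1\le 3m/\rho$, Theorem~\ref{thm:rsd} shows that $\mathrm{RSD}_d$ obtains at least $\nu(\opt)^2\rho/(24nm)\ge\nu(\opt)/(24\rho)$.
\end{proof}

\section{Bundle preferences and voting}

In this section we prove the two lemmas behind the main result. The first one encodes the choice of a common outcome by small bundles.

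\begin{lem}\label{lem:code}
Let $h\ge3$ and $1\le r,b\le 2^{h^2}$ be integers, and let $D=2^{(h+2)^2}$. There is a set $\Omega$ of $2^b$ outcomes, a set of $rD$ items, and bundles $B(j,\omega)$ of size $D$, for $j\in\mathbb Z_r$ and $\omega\in\Omega$, such that
\[
B(j,\omega)\cap B(j',\omega')=\emptyset\quad\Longleftrightarrow\quad \omega=\omega'\ \text{ and }\ j\ne j'.
\]
\end{lem}

\begin{proof}
Let $\ell=2^h$ and $\kappa=h+3$, so that $\kappa\le\ell$. The squared Euclidean norm takes at most $\kappa\ell^2\le\ell^3$ values on the cube $\{0,\dots,\ell-1\}^\kappa$. Hence at least $\ell^{h}=2^{h^2}$ points of the cube have the same norm. Choose distinct points $u_1,\dots,u_{r-1}$ among them, and define an integer polynomial in $\kappa$ variables by
\[
g=\sum_{i=1}^{r-1} i\cdot x^{u_i}.
\]
Fix any $b$ points of the cube. Let $\Omega$ be the set of polynomials with coefficients in $\{0,1\}$ and exponents among these points.

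A \emph{position} is a pair $p=(\sigma,w)$ with $\sigma\in\{1,-1\}$ and $w\in\{0,\dots,2\ell-1\}^\kappa$. There are $2(2\ell)^\kappa=D$ positions. Let $\varphi_p(\omega)\in\mathbb Z_r$ be $\sigma$ times the coefficient of $x^w$ in the product $g\omega$, taken modulo $r$. The items are the pairs of a position and an element of $\mathbb Z_r$, and
\[
B(j,\omega)=\{(p,\ \varphi_p(\omega)+j): p\text{ a position}\}.
\]
Bundles with the same $\omega$ and different $j$ are disjoint. The coefficient at $w=(2\ell-1,\dots,2\ell-1)$ is always zero, so bundles with the same $j$ intersect.

Now let $\omega\ne\omega'$ and $j'-j\equiv i$ with $1\le i<r$. Order the exponents by their inner product with $u_i$, breaking ties lexicographically. This total order is invariant under translation, so the leading coefficient of a product is the product of the leading coefficients. The points $u_1,\dots,u_{r-1}$ are distinct and have equal norms, so the leading term of $g$ is $i\cdot x^{u_i}$. The leading coefficient of $\omega-\omega'$ is $\pm1$. Thus $g\omega-g\omega'$ has a coefficient $\pm i$. With the right sign $\sigma$ we get a position $p$ with $\varphi_p(\omega)-\varphi_p(\omega')=j'-j$, and the two bundles share an item at $p$.
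\end{proof}

The second lemma concerns two voters. Each picks her favorite outcome from a menu determined by the other's ranking. If both menus are large, the picks can agree only on a product set of very small density. For a strict ranking $P$, let $\best_P M$ denote the best element of $M$.

\begin{lem}\label{lem:vote}
Let $|\Omega|=N\ge3$, and let $K>0$ and $\delta\in(0,1)$ satisfy $e^{-\delta K}\le\delta/N$. Let $\mathcal P$ and $\mathcal Q$ be sets containing fractions $\alpha$ and $\beta$ of all strict rankings of $\Omega$. Suppose that for $P\in\mathcal P$ and $Q\in\mathcal Q$ there are sets $M_2(P),M_1(Q)\subseteq\Omega$ of size at least $K$ such that
\[
\best_P M_1(Q)=\best_Q M_2(P)\qquad\text{for all }(P,Q)\in\mathcal P\times\mathcal Q.
\]
Then $\alpha\beta\le(3/4)^t+4t^2\delta$ for every integer $t\ge1$.
\end{lem}

\begin{proof}
Assume $\beta>0$, and write $f(P,Q)$ for the common pick. We generate a uniform ranking from independent uniform scores $P(\omega)\in[0,1]$, where lower is better. From now on $P$ and $Q$ are score vectors with distinct entries. Say that $Q$ \emph{likes} $\omega$ if $Q(\omega)\le\delta$. For every $P\in\mathcal P$ and uniform $Q$,
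\begin{equation}\label{eq:like}
\Prb[\,Q\text{ does not like }\best_Q M_2(P)\,]\le(1-\delta)^K\le\delta/N.
\end{equation}
Call $x\in M_2(P)$ \emph{heavy for $P$} if $\Prb[\,Q\in\mathcal Q\mid\best_Q M_2(P)=x\,]>2t\delta$. We first show that a heavy outcome stays on the menu when $P$ changes a little.

\begin{cl}\label{cl:stay}
Let $x$ be heavy for $P\in\mathcal P$, and let $Y\subseteq\Omega\setminus\{x\}$ have at most $2t-1$ elements. If $P'\in\mathcal P$ agrees with $P$ outside $Y\cup\{x\}$ and $P'(x)\le P(x)$, then $x\in M_2(P')$.
\end{cl}

To prove the claim, condition on $\best_Q M_2(P)=x$. This event is increasing in $Q(y)$ for every $y\ne x$, so each $y\in Y$ is liked with conditional probability at most $\delta$. Hence, with conditional probability more than $\delta$, the vector $Q$ lies in $\mathcal Q$ and likes nothing in $Y$. The event we conditioned on has probability at least $1/N$. By~\eqref{eq:like} for $P'$, some such $Q$ likes $f(P',Q)$, and therefore $f(P',Q)\notin Y$. On the other hand $x=\best_P M_1(Q)$, which implies $\best_{P'}M_1(Q)\in Y\cup\{x\}$. Thus $x=f(P',Q)\in M_2(P')$, as claimed.

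\medskip
Now draw $P$ uniformly from $[0,1]^\Omega$, and draw $Q_1,\dots,Q_t$ uniformly from $\mathcal Q$, all independently. Let $Z_i$ be the set of outcomes in $M_1(Q_i)$ that are liked by $Q_i$ and by no other $Q_j$. These sets are disjoint and do not depend on $P$. Let $F$ be the event that $P\in\mathcal P$ and, for every $i$,
\[
f(P,Q_i)\text{ is heavy for }P,\qquad f(P,Q_i)\in Z_i,\qquad |Z_i|\ge2.
\]
We bound $\Prb[F]$ from both sides.

\emph{Lower bound.} Fix $P\in\mathcal P$ and $i$. The outcome $f(P,Q_i)$ fails to be heavy with probability at most $2t\delta/\beta$. By~\eqref{eq:like}, $Q_i$ fails to like it with probability at most $\delta/\beta$. Some other $Q_j$ likes it with probability at most $(t-1)\delta/\beta$. Next fix $Q_1,\dots,Q_t$ instead. If $Z_i$ is a single outcome, it equals $\best_P M_1(Q_i)$ with probability at most $1/K\le\delta$. A union bound gives
\[
\Prb[F]\ \ge\ \alpha-t(3t+1)\delta/\beta\ \ge\ \alpha-4t^2\delta/\beta.
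\]

\emph{Upper bound.} Fix $Q_1,\dots,Q_t$ such that every $Z_i$ has at least two elements. Let $x_i,y_i$ be the two best elements of $Z_i$ according to $P$, named so that $Q_i$ prefers $x_i$ to $y_i$. Condition on which outcomes these are and on the $P$-scores of all other outcomes. The $2t$ remaining scores are then independent. Both $P(x_i)$ and $P(y_i)$ are uniform on $[0,\tau_i]$, where $\tau_i$ is the least other score in $Z_i$, or $1$ if there is none. For the rest of the proof we consider only score vectors consistent with this conditioning. For those in $F$, the pick $f(P,Q_i)$ is whichever of $x_i,y_i$ has the lower score.

Let $\theta_i$ be the supremum of $P(x_i)$ over all $P\in F$ with $P(x_i)<P(y_i)$, or $0$ if there is no such $P$. Suppose that $P'\in F$ has $P'(y_i)<P'(x_i)$. Then $\best_{Q_i}M_2(P')=y_i$, so $x_i\notin M_2(P')$. Claim~\ref{cl:stay}, with $Y$ the other $2t-1$ outcomes, now gives $P'(x_i)\ge\theta_i$. So every $P\in F$ satisfies, for each $i$, either
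\[
P(x_i)<P(y_i)\ \text{ and }\ P(x_i)\le\theta_i,\qquad\text{or}\qquad P(y_i)<P(x_i)\ \text{ and }\ P(x_i)\ge\theta_i.
\]
With $u=\theta_i/\tau_i$, this has probability $(u-u^2/2)+(1-u^2)/2=1/2+u-u^2\le3/4$. These $t$ events are independent, so $\Prb[F]\le(3/4)^t$.

Comparing the two bounds and multiplying by $\beta$ proves the lemma.
\end{proof}

\section{Bundle preferences and truthful mechanisms}

We can now show that Theorem~\ref{thm:rsd} is nearly the best possible.

\begin{thm}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $1\le k\le n$, $d\ge1$ and $m\ge kd$ be integers, and put $\lambda=2^{C\sqrt{\log 2d}}\log(2n/k)$. For every truthful mechanism there is a $d$-demand instance with $k/4\le\nu(\opt)\le k$ on which its expected welfare is at most
\[
20\max\Big\{\frac kn,\ \frac{\lambda k^2}{dn}\Big\}.
\]
If $m\ge kd+1$, there is also a unit-range $d$-demand instance with $\nu(\opt)\ge k/4$ on which its expected welfare is at most this bound plus $5$.
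\end{thm}

We use a random instance with integer parameters $G,r,s\ge1$, where $Grs\le n$. Let $q$ be the least power of two that is at least $\max\{q_0,(4rs)^{10}\}$, where $q_0$ is a large absolute constant. Apply Lemma~\ref{lem:code} with $b=(r+1)\log q$ and any $h\ge3$ such that $b\le2^{h^2}$. The number of outcomes is $N=q^{r+1}$.

There are $G$ \emph{pools}, each with its own copy of the $rD$ items. Each pool has $s$ agents for every \emph{role} $j\in\mathbb Z_r$. Any remaining agents have value zero for everything. Each agent in a pool draws her type independently, as follows.
\begin{itemize}
\item She draws a uniform ranking of $\Omega$. Her $N/q$ best outcomes are \emph{good} for her. She assigns weights to the outcomes by a fixed strictly decreasing function of the rank. The weights lie in $(1-1/q,1)$ for good outcomes and in $(0,1/q)$ for the others.
\item Independently, she is \emph{high} with probability $1/s$. If she is not high, all her weights are divided by $q$.
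\end{itemize}
An agent with role $j$ values a set of items at the largest weight of an outcome $\omega$ such that the set contains her pool's copy of $B(j,\omega)$. The value is $0$ if there is no such outcome. These valuations are $D$-demand.

For $r=1$ we also allow a \emph{single-item version}. In it $\Omega$ consists of one good outcome, each pool has one item, and $D=1$.

\begin{lem}\label{lem:pools}
On the random instance, every truthful mechanism has expected welfare at most $2G/s$. The maximum welfare is always at most $Gr$, and it is at least $Gr/2$ with probability at least $1/5$.
\end{lem}

\begin{proof}
It suffices to consider a deterministic truthful mechanism. Fix the types of all agents except an agent $a$ with role $j$. Her \emph{menu} is the set of outcomes $\omega$ such that reporting one of her possible types gets her a superset of $B(j,\omega)$. The menu does not depend on her own type. Her weights are positive and distinct. So if her menu is nonempty, truthfulness implies that she receives a superset of $B(j,\omega)$ for her best outcome $\omega$ on the menu. By Lemma~\ref{lem:code}, two agents of one pool with nonempty menus must have different roles and the same best outcome.

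In the single-item version, at most one agent per pool has a nonempty menu. The pool then contributes at most $1/s+1/q\le2/s$ in expectation.

In the general version, call a menu \emph{large} if it has at least $K=\sqrt q$ elements. Take two agents of one pool, and condition on everything except their rankings $P$ and $Q$. Their menus are functions $M_1(Q)$ and $M_2(P)$. Both are large exactly on a product set $\mathcal P\times\mathcal Q$, and on this set their best outcomes agree. We apply Lemma~\ref{lem:vote} with $\delta=q^{-1/4}$ and $t=\lceil\ln q\rceil$. Its hypothesis reads $q^{1/4}\ge(r+5/4)\ln q$, which holds because $q^{1/10}\ge4r$ and $q\ge q_0$. So both menus are large with probability at most
\[
(3/4)^t+4t^2q^{-1/4}\le q^{-1/5}.
\]
Let $L$ be the number of large menus in the pool. Since $L\le1+\binom L2$,
\[
\E[L]\le1+(rs)^2q^{-1/5}\le17/16.
\]

An agent can obtain more than $1/q$ in only two ways. The first is that she is high and her menu is large; these two events are independent. The second is that her menu is not large but contains an outcome good for her; this has probability at most $K/q$. The pool therefore contributes at most
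\[
\frac{\E[L]}{s}+rs\Big(\frac1{\sqrt q}+\frac1q\Big)\le\frac2s
\]
in expectation. This proves the first statement.

In any allocation, at most one agent per role and pool has positive value, so $\nu(\opt)\le Gr$. Each role has a high agent with probability at least $1-1/e$. In a given pool, choose one high agent for every role that has one. The number of outcomes that are good for all chosen agents has mean at least $N/q^r=q$. It is a sum of indicators with nonpositive covariances, so by Chebyshev's inequality it is zero with probability at most $1/q$. If such an outcome exists, all chosen agents can receive their bundles for it. Thus
\[
\E[\nu(\opt)]\ge Gr(1-1/e)(1-1/q)^2\ge0.6\,Gr,
\]
and this also holds in the single-item version. Together with $\nu(\opt)\le Gr$, it gives the last statement.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $s=\lfloor n/k\rfloor$ and $h=\lfloor\sqrt{\log d}\rfloor-2$. There is an absolute constant $C_0\ge1$ such that $\log q\le C_0\log(2rs)$ for all $r$ and $s$. If $h\ge3$, put
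\[
r^*=\Big\lfloor\frac{2^{h^2}}{4C_0h^2\log 2s}\Big\rfloor .
\]

Suppose that $h\ge3$ and $r^*\ge1$, and take $r=\min\{k,r^*\}$. Then
\[
(r+1)\log q\le2rC_0(h^2+\log2s)\le2^{h^2},
\]
so the random instance is well defined, with $D=2^{(h+2)^2}\le d$. Since $d<2^{h^2+6h+9}$, we have $r^*\ge d/\lambda$ if $C$ is large enough. If instead $h<3$ or $r^*=0$, then $d\le\lambda$ for large enough $C$, and we take the single-item version with $r=1$. In both cases $r\ge\min\{k,d/\lambda\}$.

Let $G=\lfloor k/r\rfloor$, so that $k/2\le Gr\le k$. The instance uses $Grs\le n$ agents and $GrD\le kd$ items. Other items are worthless. By Lemma~\ref{lem:pools}, among the instances with $\nu(\opt)\ge Gr/2\ge k/4$ there is one on which the expected welfare is at most
\[
5\cdot\frac{2G}{s}\le\frac{20k^2}{rn}\le20\max\Big\{\frac kn,\ \frac{\lambda k^2}{dn}\Big\}.
\]

For the unit-range statement, add a \emph{prize} item, and let every agent have value $1$ for every set that contains it. All other values are below $1$, so an agent who can get the prize by some report does get it. Define her menu to be empty in that case. Menus still do not depend on the agent's own type, and the proof of Lemma~\ref{lem:pools} applies to the agents without the prize. The prize adds at most $1$ to the expected welfare, and hence at most $5$ to the final bound.
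\end{proof}

\begin{cor}\label{cor:ratio}
Let $n\ge2$ and $\rho=\min\{n,m,(nm)^{1/3}\}$. For monotone unit-range preferences, the best approximation ratio of a truthful mechanism lies between $\rho/2^{O(\sqrt{\log n})}$ and $48\rho$.
\end{cor}

\begin{proof}
The upper bound is Corollary~\ref{cor:upper}. For the lower bound we may assume $\rho\ge4$. We may also assume $m\le n^2$, because making further items worthless does not change $\rho$. Apply Theorem~\ref{thm:main} with $k=\lfloor\rho/2\rfloor$ and $d=\lfloor(m-1)/k\rfloor\ge m/(4k)$. Then $k^2/(dn)\le4k^3/(nm)\le1$. So the mechanism obtains at most $5+20\lambda=2^{O(\sqrt{\log n})}$, while $\nu(\opt)\ge\rho/16$.
\end{proof}

\section{Bundle preferences and weaker notions of truthfulness}

Lemma~\ref{lem:vote} uses the fact that the two picks agree for every outcome of the coins. An SD-truthful mechanism need not be a lottery over deterministic truthful mechanisms, so it calls for a different argument.

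\begin{thm}\label{thm:sd}
Fix $\varepsilon\in(0,1)$. For every $r\ge2$ there is $d=r^2\cdot2^{O(\sqrt{\log r})}$, where the implied constant depends on $\varepsilon$, with the following property. If $r$ divides $n$ and $m\ge nd$, then every SD-truthful mechanism has a $d$-demand instance with $\nu(\opt)\ge(1-\varepsilon)n$ on which its expected welfare is at most $(1+\varepsilon)n/r$.
\end{thm}

For $r=n$ the theorem says that all agents can be almost fully satisfied, and yet the mechanism does hardly better than giving everything to one of them.

\begin{proof}
We give a distribution over instances with $r$ agents and $rd$ items. Each instance has $\nu(\opt)\ge(1-\varepsilon)r$, and every SD-truthful mechanism has expected welfare at most $1+\varepsilon$. The theorem follows by taking $n/r$ independent copies on disjoint items and applying the bound to each copy, conditioned on the others.

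\emph{The instance.} Put
\[
\gamma=\varepsilon/3,\qquad J=\lceil12r/\varepsilon^2\rceil+1,\qquad R=4Jr,\qquad b=\lceil2Jr\log R\rceil .
\]
Apply Lemma~\ref{lem:code} with these $r$ and $b$ and the least admissible $h$, and let $d=D$. Since $b=O(r^2\log r)$, this $d$ has the stated size. We identify the agents with the roles.

Every nonempty set $T$ of agents independently draws a \emph{scale} $s_T=2J(r-|T|)+i$, where $i\in\{1,\dots,J\}$ has probability proportional to $(1+\gamma)^{-i}$. A \emph{cell of class $T$} is a vector $\ell\in\{0,\dots,s_T\}^T$ with at most one coordinate equal to $s_T$. Each such cell independently draws a size, uniformly from $\{R^{s_T},\dots,2R^{s_T}-1\}$. There are at most $R^r$ cells in all, and $s_T\le2Jr-J$. So the total size is at most $R^{2Jr}\le|\Omega|$. We give the cells disjoint, uniformly random subsets of $\Omega$ of these sizes.

An outcome in cell $\ell$ of class $T$ is \emph{acceptable} to exactly the agents in $T$, and it has \emph{level} $\ell_a$ for $a\in T$. The weight of an acceptable outcome is a fixed strictly increasing function of its level, with values in $[1-\varepsilon,1]$. All other outcomes have weight $0$. Agent $a$ values a set of items at the largest weight of an outcome $\omega$ such that the set contains $B(a,\omega)$. Some outcome is acceptable to everybody, so $\nu(\opt)\ge(1-\varepsilon)r$.

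Say that an agent is \emph{served} if she receives positive value. \emph{Her outcome} is then the first outcome, in a fixed order, that attains this value. She \emph{wins} if her outcome is in a class $T$ and has level $s_T$ for her. By Lemma~\ref{lem:code} all served agents have the same outcome. By the definition of a cell, at most one agent wins. We will show that each agent is hardly more likely to be served than to win.

\emph{Hiding the scales.} Fix an agent $a$, and let $a\in T$ with $T\ne\{a\}$. Since $s_{T\setminus a}\ge s_T+J+1$, deleting coordinate $a$ from a cell of class $T$ gives a cell of class $T\setminus a$. We call it the \emph{parent}. The cells with a given parent have total size at most
\begin{equation}\label{eq:size}
2(s_T+1)R^{s_T}\le R^{s_T+1}.
\end{equation}

Consider the following modified experiment. Draw all scales and sizes as before. First place the cells of the classes that do not contain $a$. The outcomes left over serve as the parent of all cells of class $\{a\}$, for which~\eqref{eq:size} also holds. Next order each parent uniformly at random. Finally, cut the cells of the classes containing $a$ out of the beginnings of their parents, in decreasing order of $a$'s level.

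Given the final sizes, the placement is still uniform. The only change is that the size of each parent cell, which is uniform on $R^{s_{T\setminus a}}$ consecutive integers, is shifted by at most the amount in~\eqref{eq:size}. So the two experiments, including their scales, have total variation distance at most $R^r\cdot R^{-J}\le1/R$. In the modified experiment, the valuations of the other agents are fixed by the first step. They do not depend on the scales or sizes of the classes containing $a$.

\emph{Comparing consecutive scales.} Work in the modified experiment and fix $T\ni a$. Draw the sizes of class $T$ in advance for every possible scale, and condition on all random choices except $s_T$. Then $a$ has one valuation for each value $s$ of $s_T$, and the other reports are fixed. Let $X_s$ be the set of outcomes of class $T$ when $s_T=s$, and let $Y_s\subseteq X_s$ consist of those with level $s$ for $a$.

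Suppose that $s$ and $s+1$ are both possible scales. Every parent used at scale $s$ has, at scale $s+1$, a cell in which $a$ has level $s+1$. That cell is cut out first and has size at least $R^{s+1}$. By~\eqref{eq:size}, it follows that $X_s\subseteq Y_{s+1}$.

Let $V$ be the set of outcomes in the other classes that have level at least $s+1$ for $a$. The set of all outcomes with level at least $s+1$ for $a$ is $V$ at scale $s$, and it is $V\cup Y_{s+1}$ at scale $s+1$. Let $p_s(U)$ be the probability that, at scale $s$, her bundle contains $B(a,\omega)$ for some $\omega\in U$. Applying SD-truthfulness in both directions gives
\[
p_s(V)\ge p_{s+1}(V),\qquad p_{s+1}(V\cup Y_{s+1})\ge p_s(V\cup Y_{s+1}).
\]
Therefore
\begin{align*}
\Prb[\text{her outcome is in }X_s\mid s_T=s]
&\le p_s(V\cup Y_{s+1})-p_s(V)\\
&\le p_{s+1}(V\cup Y_{s+1})-p_{s+1}(V)\\
&\le\Prb[\text{her outcome is in }Y_{s+1}\mid s_T=s+1].
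\end{align*}

Scale $s$ is $1+\gamma$ times as likely as scale $s+1$, and the largest scale has probability at most $(1+\gamma)^{1-J}$. Summing over the scales and over all $T\ni a$, we find that in the modified experiment
\[
\Prb[a\text{ is served}]\le(1+\gamma)\,\Prb[a\text{ wins}]+2^r(1+\gamma)^{1-J}.
\]
In the original experiment this holds with an additional error of at most $3/R$. We now sum over $a$. Since at most one agent wins, the expected welfare is at most
\[
1+\gamma+r2^r(1+\gamma)^{1-J}+3r/R .
\]
We have $(1+\gamma)^{J-1}\ge2^{\gamma(J-1)}\ge2^{4r/\varepsilon}\ge2^r\cdot3r/\varepsilon$ and $3r/R\le\varepsilon/3$. So the total is at most $1+\varepsilon$.
\end{proof}

For truthfulness in expectation, the dependence on $d$ disappears. The mechanism below, its truthfulness and the factor $1/e$ are due to Cole, Gkatzelis and Goel~\cite{CGG}. We recall their argument and add only the last step.

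\begin{cl}\label{cl:pa}
For monotone valuations with values in $[0,1]$, there is a mechanism that is truthful in expectation and has expected welfare at least $\frac1e\nu(\opt)^2/n$.
\end{cl}

\begin{proof}
Agents who report the zero valuation receive nothing. Removing them only strengthens the bound, so assume there are none. For a lottery $z$ over allocations, let $u_a(z)$ be the expected value of agent $a$. Draw an allocation from a lottery $z^*$ that maximizes $\prod_a u_a(z)$. Agent $a$ keeps her bundle with probability
\[
f_a=\frac{\prod_{c\ne a}u_c(z^*)}{\max_z\prod_{c\ne a}u_c(z)}
\]
and otherwise receives nothing. Her expected value is the product of all agents' values divided by a number that she cannot influence. Reporting the truth maximizes it.

Optimality of $z^*$ gives $\sum_c u_c(z)/u_c(z^*)\le n$ for every $z$. By the inequality of arithmetic and geometric means, $1/f_a\le(n/(n-1))^{n-1}\le e$ for $n\ge2$, and $f_a=1$ for $n=1$. Finally, since values lie in $[0,1]$, the Cauchy--Schwarz inequality gives
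\[
\nu(\opt)^2\le\Big(\sum_a\sqrt{v_a(\opt_a)}\Big)^2\le\sum_a\frac{v_a(\opt_a)}{u_a(z^*)}\cdot\sum_a u_a(z^*)\le n\sum_a u_a(z^*).\qedhere
\]
\end{proof}

\section{Open question}

Consider large markets with $d$-demand preferences and maximum welfare of order $n$. We have shown that the best truthful guarantee is $n/d^{1-o(1)}$, while truthfulness in expectation allows a guarantee of order $n$. For SD-truthful mechanisms our bounds do not meet. RSD gives order $n/d$, and Theorem~\ref{thm:sd} rules out more than $n/d^{1/2-o(1)}$. Is there an SD-truthful mechanism that beats RSD by a power of $d$? By Theorem~\ref{thm:main}, such a mechanism could not be a lottery over deterministic truthful mechanisms.

\end{document}
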